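\documentclass[reqno,a4paper,10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red,urlcolor=red]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
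\newtheorem{remark}[theorem]{Remark}

\title[Relaxation for Mixed-Integer Control with Shocks]{First Order Relaxation Estimates for Mixed-Integer Optimal Control of Hyperbolic Balance Laws with Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\keywords{Mixed-Integer Optimal Control; Hyperbolic Balance Laws; Entropy Solutions; Sum-Up Rounding; Flux Switching}

\begin{document}

\begin{abstract}
Relaxation methods for mixed-integer optimal control rest on a bound for the distance of two states in terms of the integrated difference $\eps$ of two controls. An $L^1$-bound of order $\eps$ is known for semilinear hyperbolic systems with piecewise smooth data and controls. We prove such bounds for measurable relaxed controls, for data and continuous controls of bounded variation, and for entropy solutions with shocks. When the integer control switches a Lipschitz source term, we treat semilinear systems and weakly coupled scalar laws on a torus with large data. We also treat quasilinear systems on networks, with genuinely nonlinear or linearly degenerate fields, noncharacteristic boundaries, small data and a small time-integrated source. When the integer control also switches the flux, we treat weakly coupled scalar laws in one periodic space dimension with arbitrary $C^2$ fluxes. In that setting the optimal order $\eps$ replaces the order $\eps^{1/2}$ provided by the theory of rough fluxes.
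\end{abstract}

\maketitle

\section{Introduction}
Flows in gas pipelines, in canals and on highways are often steered by devices that have only finitely many settings. Optimizing these settings over time, possibly together with continuously variable parameters, is a \emph{mixed-integer optimal control problem} for a hyperbolic partial differential equation. The basic models, such as the Euler, shallow water and traffic flow equations, are quasilinear, and their solutions develop shocks.

A successful way to treat such problems is to replace the discrete decision by a convex combination of the available modes, to solve the resulting continuous problem, and to round its solution. Sum-up rounding on a grid of mesh $\Delta t$ produces an integer control whose integrated difference $\eps$ to the relaxed control is of order $\Delta t$ \cite{SBD}. The method is therefore first order accurate as soon as the state depends Lipschitz continuously on the control in this very weak sense.

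Estimates of this type were proved by Sager, Bock and Diehl \cite{SBD} for ordinary differential equations, and by Hante and Sager \cite{HS} for sufficiently regular solutions of abstract semilinear equations. The main theorem of Hante \cite{Hante} gives an $L^1$-bound $C\eps$ for semilinear hyperbolic systems on an interval. It requires piecewise $W^{1,1}$ data, piecewise smooth controls and a horizon on which the characteristics carrying singularities are nowhere dense, and its constant depends on the relaxed control. Manns and Kirches \cite{MK} later removed the regularity assumptions for semilinear equations and obtained convergence without a rate. A general approach based on compactness is developed in \cite{KMU}.

For quasilinear balance laws, well-posedness and the dependence on the source in strong norms are well understood \cite{AG,CG07,CG08,CG10}, also in control problems at junctions \cite{CGHS}. The same is true for the dependence of scalar laws on the flux \cite{Lucier}. Such estimates do not apply to rounding, because a rounded control is in general not close to the relaxed one in any $L^p$-norm. The closest result in a weak norm is due to Lions, Perthame and Souganidis \cite{LPS}. For scalar conservation laws in any dimension whose flux is driven by a continuous path, and data of bounded variation, they bound the $L^1$-distance of two solutions by the \emph{square root} of the uniform distance of two nearby paths; see \cite{HKRS} for numerical consequences. In \cite{Hante}, flux switching is treated through the semilinear approximation of Jin and Xin \cite{JX}, with a constant that depends on the approximation parameter. We are not aware of an earlier bound of order $\eps$ for quasilinear systems with shocks, or for switching between general nonconvex fluxes.

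This paper proves such bounds. Theorem~\ref{thm:main} concerns switching sources. It contains the theorem of \cite{Hante}, now for data of bounded variation and measurable relaxed controls, without a condition on singularities, and with a constant independent of both relaxed controls. It extends this theorem to quasilinear systems on networks under the standard structural and smallness assumptions, and to weakly coupled scalar laws in several dimensions with large data. It also gives a matching lower bound when the modes are affinely independent. The proof combines a near-identity change of variables, as in the classical method of averaging \cite{SVM}, with fractional steps. For systems, the facts needed about the uncontrolled equation come from Colombo and Guerra \cite{CG10}. Theorem~\ref{thm:flux} concerns switching fluxes for weakly coupled scalar laws in one periodic space dimension. There it raises the exponent from $1/2$ to $1$, without convexity or smallness. Its proof uses a maximum principle in arbitrarily many space variables.

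Section~\ref{sec:problem} describes the problem and its relaxation. Section~\ref{sec:estimates} contains the estimates for switching sources and their consequences for rounding. Flux switching is the subject of Section~\ref{sec:flux}, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation and Relaxation}\label{sec:problem}
Let $L,T>0$, let $\Ucal$ be a subset of a normed space $U$, and let $v^1,\ldots,v^M$, $M\geq2$, be given modes. For a state $y$ with values in $\RR^n$ we consider
\begin{equation}\label{eq:sys}
 y_t+\Acal(y)=f(y,u(t),v(t))\quad\text{on }(0,T)\times\Omega,\qquad y(0)=\bar y,
\end{equation}
with controls $u(t)\in\Ucal$ and $v(t)\in\{v^1,\ldots,v^M\}$. The source $f$ acts on the function $y(t,\cdot)$, so it may depend on $x$ and may be nonlocal. The principal part belongs to one of three classes.

\smallskip
\noindent\textbf{(A) Semilinear systems.} Here $\Omega=(0,L)$ and $\Acal(y)=\Lambda(x)y_x$, where $\Lambda=\diag(\lambda_1,\ldots,\lambda_n)$ has Lipschitz entries without zeros in $[0,L]$. The boundary condition is $y^{\rm in}(t)=Gy^{\rm out}(t)+d(t)$ with $G\in\RR^{n\times n}$. The $i$-th components of $y^{\rm in}$ and $y^{\rm out}$ are the values of $y_i$ at its inflow and outflow end. This is the class considered in \cite{Hante}.

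\smallskip
\noindent\textbf{(B) Quasilinear systems on networks.} Here $\Omega=(0,L)$, $y=(y^1,\ldots,y^E)$ and $\Acal(y)=F(y)_x$ with $F(y)=(F^1(y^1),\ldots,F^E(y^E))$. Each block represents an edge, rescaled to length $L$. Each $F^e$ is smooth near $0$, the eigenvalues of $DF^e(0)$ are real, simple and nonzero, and each characteristic field is genuinely nonlinear or linearly degenerate. The boundary and coupling conditions are
\begin{equation}\label{eq:bc}
 b(y(t,0),y(t,L))=d(t),
\end{equation}
where $b\colon\RR^{2n}\to\RR^n$ is smooth and $b(0,0)=0$. We require that $Db(0,0)$ maps $\Vcal^+\times\Vcal^-$ bijectively onto $\RR^n$, where $\Vcal^+$ and $\Vcal^-$ are spanned by the eigenvectors of $DF(0)$ with positive and negative eigenvalues, respectively.

\smallskip
\noindent\textbf{(C) Weakly coupled scalar laws.} Here $\Omega=\TT^N$ with $\TT=\RR/L\ZZ$, and $\Acal(y)_i=\dv F_i(t,y_i)$. The fluxes $F_i\colon[0,T]\times\RR\to\RR^N$ are measurable in $t$. Their derivatives $F_i'$ with respect to the state are bounded and Lipschitz, uniformly in $t$. We put $d=0$.

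\smallskip
The aim is to minimize a cost $J(y(T))$. A \emph{relaxed control} is a measurable function $\beta\colon[0,T]\to[0,1]^M$ with $\sum_j\beta_j=1$, and the relaxed equation is
\begin{equation}\label{eq:relaxed}
 y_t+\Acal(y)=g(t,y):=\sum_{j=1}^M\beta_j(t)f(y,u(t),v^j),\qquad y(0)=\bar y.
\end{equation}
Relaxed controls with values in $\{0,1\}^M$ are called \emph{binary}. For them, \eqref{eq:relaxed} is just \eqref{eq:sys}. Given two relaxed controls $\beta$ and $\tilde\beta$, we write
\begin{equation}\label{eq:W}
 W(t)=\int_0^t\big(\tilde\beta(s)-\beta(s)\big)\,ds,\qquad
 \eps(\beta,\tilde\beta)=\max_{j}\max_{t\in[0,T]}|W_j(t)|.
\end{equation}
The relevance of this quantity comes from the following result of \cite{SBD}.

\begin{lemma}\label{lem:SUR}
For every relaxed control $\beta$ and every grid on $[0,T]$ of mesh $\Delta t$, sum-up rounding yields a binary control $\alpha$, constant on the grid cells, with $\eps(\beta,\alpha)\leq(M-1)\Delta t$.
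\end{lemma}

It remains to specify the notion of solution. Let $S(t,s)$ be the solution operator of $y_t+\Acal(y)=0$ from time $s$ to time $t$, including the boundary conditions. It is defined by characteristics in case (A), by front tracking in case (B), and by Kruzhkov's theory in case (C). Details are given in the proof of Lemma~\ref{lem:S}. Put
\[
 \phi_{s,t}(w)=\int_s^tg(\tau,w)\,d\tau .
\]
For a partition $\pi\colon0=t_0<\dots<t_m=t$ we define
\begin{equation}\label{eq:split}
 y^\pi=(I+\phi_{t_{m-1},t_m})S(t_m,t_{m-1})\cdots(I+\phi_{t_0,t_1})S(t_1,t_0)\bar y .
\end{equation}
The solution $y(u,\beta)$ at time $t$ is the $L^1$-limit of $y^\pi$ as the mesh tends to zero. This is the usual construction for systems of balance laws \cite{AG,CG07,CG10}. Lemma~\ref{lem:wp} shows that the limit exists and identifies it in each class.

\section{A-priori Estimates for Switching Sources}\label{sec:estimates}
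We use the $\ell^1$-norm $|\cdot|$ on $\RR^n$ and $\RR^M$ and write
\[
 \|w\|_1=\sum_i\|w_i\|_{L^1},\qquad \|w\|_\BV=\sum_i\big(\|w_i\|_{L^\infty}+\TV(w_i)\big).
\]
Let $X$ be the space of all $w\colon\Omega\to\RR^n$ with $\|w\|_\BV<\infty$. The balls $\Bcal_\rho=\{\|w\|_\BV\leq\rho\}$ are convex and closed in $L^1$. For a map $\phi\colon X\to X$, let $\|\phi\|$ be the least constant $c$ such that
\[
 \|\phi(w)\|_\BV\leq c(1+\|w\|_\BV),\qquad\|\phi(w)-\phi(\hat w)\|_1\leq c\|w-\hat w\|_1,\qquad w,\hat w\in X.
\]

\begin{hypothesis}\label{hyp}
The principal part is of class \textup{(A)}, \textup{(B)} or \textup{(C)}, and $\|\bar y\|_\BV$ and $\|d\|_\BV$ are finite. There are $\ell,\ell'\geq0$ such that, for all $j$, all $u,\hat u\in\Ucal$ and all $w\in X$,
\[
 \|f(\cdot,u,v^j)\|\leq\ell,\qquad
 \|f(w,u,v^j)-f(w,\hat u,v^j)\|_1\leq\ell'(1+\|w\|_\BV)\|u-\hat u\|_U .
\]
In case \textup{(B)}, and only there, we assume in addition that
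\begin{equation}\label{eq:small}
 \|\bar y\|_\BV+\|d\|_\BV+\ell T\leq\delta .
\end{equation}
The number $\delta>0$ is fixed below. It depends only on $F$, $b$, $L$ and an arbitrarily chosen upper bound $T_*$ for $T$.
\end{hypothesis}

For example, $\|\phi\|$ is finite if $\phi(w)(x)=\chi(x)f_0(w(x))$ with $f_0$ Lipschitz and $\chi$ bounded and of bounded variation. Thus actuators supported on a part of a pipe are allowed. Condition \eqref{eq:small} admits large sources on short horizons and small sources on long ones.

Throughout, $u\colon[0,T]\to\Ucal$ is right-continuous with finite variation $\Var u$. We let $\mu$ be the measure on $(0,T]$ given by
\[
 \mu((s,t])=t-s+\Var(u;[s,t]).
\]
The integral defining $\phi_{s,t}$ is a Bochner integral in $L^1$, and $\|\phi_{s,t}\|\leq\ell(t-s)$. Constants $C$ may depend on the data in Hypothesis~\ref{hyp}, but never on controls or partitions.

For class (B) we need the following facts from \cite[Theorem~2.2 and Section~4]{CG10}. They rest on the Glimm functional and on the stability functional of Bressan, Liu and Yang \cite{BLY,Bressan}.

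\begin{lemma}[Colombo and Guerra]\label{lem:CG}
Consider $Y_t+\mathbf F(Y)_x=0$ for $x>0$ with $b(Y(t,0))=d(t)$. Let $\mathbf F$ be smooth and strictly hyperbolic near $0$, with genuinely nonlinear or linearly degenerate fields, and let $D\mathbf F(0)$ be invertible with eigenvalues of both signs. Let $b$ be smooth, $b(0)=0$, and let $Db(0)$ be bijective on the span of the eigenvectors with positive eigenvalues.

For $d$ and integrable $Y,\hat Y,p$ of sufficiently small $\BV$-norm, front tracking approximations with speeds bounded by some $\hat\lambda$ converge to a process $P(t,s)$ of entropy solutions with the following properties.
\begin{enumerate}
\item[(i)] $\|P(t,s)Y-Y\|_1\leq C(t-s)$, and
\[
 \|P(t,s)Y-P(t,s)\hat Y-p\|_1\leq C\big(\|Y-\hat Y-p\|_1+(t-s)\|p\|_\BV\big).
\]
\item[(ii)] Let $Y^*$ be the state with $b(Y^*)=d(s+)$ that is joined to $Y(0+)$ by waves of positive speed, and extend $Y$ by $Y^*$ to $x<0$. The solution of this Cauchy problem at time $h$ differs from $P(s+h,s)Y$ by $o(h)$ in $L^1(0,\infty)$.
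\item[(iii)] There are functionals $\Upsilon_t(Y)$ and $\Phi_t(Y,\hat Y)$ on step functions with
\begin{gather*}
 C^{-1}\|Y\|_\BV\leq\Upsilon_t(Y)\leq C(\|Y\|_\BV+\|d\|_\BV),\\
 C^{-1}\|Y-\hat Y\|_1\leq\Phi_t(Y,\hat Y)\leq C\|Y-\hat Y\|_1 .
\end{gather*}
They are nonincreasing along front tracking approximations, up to errors that vanish with the approximation parameter.
\end{enumerate}
\end{lemma}

We also use the form of these functionals. Let $\sigma(Y)$ be the family of wave strengths in the Riemann problems at the jumps of $Y$ and at the boundary. Then $\Upsilon_t(Y)$ is a Lipschitz function of $\sigma(Y)$ with respect to the $\ell^1$-norm. Further, $\Phi_t=\sum_i\int|q_i(x)|A_i(x)\,dx$, where the $q_i(x)$ are the parameters of the Hugoniot curves leading from $Y(x)$ to $\hat Y(x)$. The weights $A_i(x)$ lie between two positive constants. For a fixed sign of $q_i(x)$ they are Lipschitz functions of $\sigma(Y)$ and $\sigma(\hat Y)$, uniformly in $x$.

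The next lemma collects what we need about $S$. Given $h_0>0$, a \emph{perturbed trajectory} is a finite sequence
\[
 w_k=S(t_k,t_{k-1})w_{k-1}+p_k,\qquad k=1,\ldots,m,
\]
with $t_k\in[0,T]$ and $0\leq t_k-t_{k-1}\leq h_0$. Its \emph{size} is $\|w_0\|_\BV+\|d\|_\BV+\sum_k\|p_k\|_\BV$.

\begin{lemma}\label{lem:S}
There are $K\geq1$, $h_0>0$ and $\delta_0>0$, with $\delta_0=\infty$ in cases \textup{(A)} and \textup{(C)}, such that the following holds.
\begin{enumerate}
\item[(S1)] A perturbed trajectory of size $R\leq\delta_0$ is well defined, and $\|w_k\|_\BV\leq KR$.
\item[(S2)] Two perturbed trajectories of size at most $\delta_0$ with the same times satisfy
\[
 \|w_m-\hat w_m\|_1\leq K\Big(\|w_0-\hat w_0\|_1+\sum_k\|p_k-\hat p_k\|_1\Big).
\]
\item[(S3)] If $R=\|w\|_\BV+\|d\|_\BV+\|p\|_\BV\leq\delta_0$ and $s\leq\tau\leq t\leq s+h_0$, then $S(t,\tau)S(\tau,s)w=S(t,s)w$ and
\begin{gather*}
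 \|S(t,s)w-w\|_1\leq K(1+R)(t-s),\\
 \|S(t,s)(w+p)-S(t,s)w-p\|_1\leq K(1+R)(t-s)\|p\|_\BV .
\end{gather*}
\end{enumerate}
In case \textup{(B)} the constants depend only on $F,b,L,T_*$. In case \textup{(C)} they depend on the fluxes only through the bound and the Lipschitz constant of the $F_i'$.
\end{lemma}

\begin{proof}
\emph{Case} (A). Choose $h_0<L/\max_{i,x}|\lambda_i(x)|$, so that no characteristic crosses $\Omega$ within time $h_0$, and let $t-s\leq h_0$. On $[s,t]$, each component of $y^{\rm out}$ is then a component of $w$ composed with a monotone bi-Lipschitz map. On one subinterval of $\Omega$, the $i$-th component of $S(t,s)w$ is such a reparametrization of $w_i$. On the complementary subinterval it is such a reparametrization of $(Gy^{\rm out}+d)_i$. Let $S^0$ be the linear semigroup belonging to $d=0$. After finitely many iterations we obtain, for all $0\leq s\leq t\leq T$,
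\[
 \|S(t,s)w\|_\BV\leq K(\|w\|_\BV+\|d\|_\BV),\qquad\|S^0(t)w\|_1\leq K\|w\|_1 .
\]
Now (S1) and (S2) follow from $w_m=S(t_m,t_0)w_0+\sum_kS^0(t_m-t_k)p_k$. The first estimate in (S3) follows from $y_t=-\Lambda y_x$ and the $\BV$-bound. The same argument applies to the second, whose left hand side is $\|S^0(t-s)p-p\|_1$.

\emph{Case} (C). Kruzhkov's doubling of variables \cite{Kruzhkov} shows that two entropy solutions with bounded right hand sides $r,\hat r$ satisfy
\begin{equation}\label{eq:Kruzhkov}
 \|y(t)-\hat y(t)\|_1\leq\|y(s)-\hat y(s)\|_1+\int_s^t\|r-\hat r\|_1\,d\tau .
\end{equation}
Measurability in time suffices here, as one sees by removing the regularization in time before the one in space. The solution is the limit of viscous solutions with mollified flux and data, and $S$ increases neither the supremum norm nor the total variation of a component. This gives (S1) and (S2) with $K=1$. The first estimate in (S3) follows from the equation.

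For the second, we consider one component and assume by mollification that $w$ and $p$ are smooth. Let $z$ solve $z_t+\dv F(t,z)=\nu\Delta z$, $z(s)=w$, with mollified flux. Then $z+p$ solves the same equation up to the residual
\[
 \big(F'(t,z+p)-F'(t,z)\big)\cdot\nabla z+F'(t,z+p)\cdot\nabla p-\nu\Delta p .
\]
Its $L^1$-norm is at most $C\|p\|_{L^\infty}\TV(w)+C\TV(p)+\nu\|\Delta p\|_1$. We use $L^1$-contraction for the viscous equation to compare $z+p$ with the solution starting at $w+p$, and let $\nu\to0$.

\emph{Case} (B). We pass to a half-line by rescaling the edges, a device known from the theory of junctions, cf.\ \cite{CHS,CGHS}. Choose $\theta_e,\theta_e'>0$ such that the $2n$ numbers $\theta_e\lambda$ and $-\theta_e'\lambda$, with $\lambda$ an eigenvalue of $DF^e(0)$, are distinct. Extend $w\in X$ by zero and put
\[
 (\Ecal w)(x)=\big(w^e(x/\theta_e),\,w^e(L-x/\theta_e')\big)_{e=1}^E,\quad x>0,\qquad
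 \mathbf F=(\theta_eF^e,-\theta_e'F^e)_{e=1}^E .
\]
Thus $\Ecal w$ contains two copies of each edge, one seen from each end. The flux $\mathbf F$ is strictly hyperbolic near $0$, and its eigenvectors with positive eigenvalues span $\Vcal^+\times\Vcal^-$. Condition \eqref{eq:bc} becomes $b(Y(t,0))=d(t)$. Hence Lemma~\ref{lem:CG} applies.

We first prove (S1) and (S2) for $P$, following \cite{AG,CG08}. The wave strengths at a jump, and likewise the $q_i$, are $C^2$ functions of two states which vanish on the diagonal. Any such function $\Sigma$ satisfies
\begin{equation}\label{eq:Sigma}
 |\Sigma(a+c,\hat a+\hat c)-\Sigma(a,\hat a)|\leq C\big(|c-\hat c|+|c|\,|a-\hat a|\big).
\end{equation}
The boundary waves depend Lipschitz continuously on $Y(0+)$. For small step functions, $\sigma(Y+p)$ therefore differs from $\sigma(Y)$ by at most $C\|p\|_\BV$ in $\ell^1$, and we get
\begin{align*}
 \Upsilon_t(Y+p)&\leq\Upsilon_t(Y)+C\|p\|_\BV,\\
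 \Phi_t(Y+p,\hat Y+\hat p)&\leq\big(1+C\|p\|_\BV+C\|\hat p\|_\BV\big)\Phi_t(Y,\hat Y)+C\|p-\hat p\|_1 .
\end{align*}
In the second inequality, the change of $q_i(x)$ is bounded by \eqref{eq:Sigma}. Where $q_i(x)$ keeps its sign, $A_i(x)$ changes by at most $C(\|p\|_\BV+\|\hat p\|_\BV)$. Elsewhere the new value of $|q_i(x)|$ is bounded by the change of $q_i(x)$.

Given perturbed trajectories of $P$ of small size, approximate the initial states and perturbations by step functions without increasing their norms, and use front tracking between the times $t_k$. Combine the last two inequalities with Lemma~\ref{lem:CG}(iii). The product of the factors in front of $\Phi_t$ is bounded in terms of the sizes. The number of steps is fixed, so the approximation errors vanish in the limit. This gives (S1) and (S2) for $P$.

Since fronts have speed at most $\hat\lambda$, the process is local in two ways. If $Y=\hat Y$ on $(0,a)$, then $P(t,s)Y=P(t,s)\hat Y$ on $(0,a-\hat\lambda(t-s))$. For $x>\hat\lambda(t-s)$, the function $P(t,s)Y$ is given by the standard Riemann semigroup of $\mathbf F$. By its uniqueness \cite[Chapter~9]{Bressan}, this semigroup acts on each copy separately, as the rescaled or reflected semigroup of $F^e$.

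Let $\Rcal$ read off the left half of each edge from its first copy and the right half from its second, so that $\Rcal\Ecal=I$. Put $\lambda_*=\hat\lambda/\min_e\{\theta_e,\theta_e'\}$ and $h_0=L/(8\lambda_*)$, and define
\[
 S(t,s)=\Rcal P(t,s)\Ecal,\qquad0\leq t-s\leq h_0 .
\]
Suppose that $t_m-t_0\leq2h_0$, and let $Y_0=\Ecal w_0$ and $Y_k=P(t_k,t_{k-1})Y_{k-1}+\Ecal p_k$. By locality and induction, the two copies of an edge in $Y_k$ agree, in the original coordinate, at all points of $\Omega$ whose distance from $\partial\Omega$ exceeds $\lambda_*(t_k-t_0)$. This number is at most $L/4$. Hence $\Ecal\Rcal Y_{k-1}$ and $Y_{k-1}$ agree on the first three quarters of each copy. By locality, their images under $P(t_k,t_{k-1})$ agree on the first half of each copy. Thus
\[
 \Rcal P(t_k,t_{k-1})Y_{k-1}=S(t_k,t_{k-1})\Rcal Y_{k-1},\qquad\text{and so}\qquad w_k=\Rcal Y_k .
\]
For $p_k=0$ this gives the composition rule in (S3), and the agreement of the copies near $L/2$ shows that $S$ yields entropy solutions on all of $\Omega$. It also proves (S1) and (S2) when $t_m-t_0\leq2h_0$. A general perturbed trajectory splits into at most $T_*/h_0+1$ such pieces, so (S1) and (S2) follow after enlarging $K$ and reducing $\delta_0$. The estimates in (S3) follow from Lemma~\ref{lem:CG}(i).
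\end{proof}

From here on the three classes are treated together. A \emph{chain} is a map
\[
 (I+\phi_m)S(t_m,t_{m-1})\cdots(I+\phi_1)S(t_1,t_0),\qquad0\leq t_k-t_{k-1}\leq h_0,
\]
and its \emph{weight} is $\sum_k\|\phi_k\|$. Steps of length zero are allowed. Put
\[
 \Gamma(r)=(1+Kr+K\|d\|_\BV)e^{4K\ell T}-1,\qquad\rho=\Gamma(\|\bar y\|_\BV).
\]
In case (B) we fix $\delta$ so small that \eqref{eq:small} implies $\Gamma(\rho)\leq\delta_0$. Hypothesis~\ref{hyp} is assumed for the rest of this section.

\begin{lemma}\label{lem:chain}
Every chain of weight at most $4\ell T$ maps $\bar y$ into $\Bcal_\rho$, is defined on $\Bcal_\rho$, and is $L^1$-Lipschitz there with constant $Ke^{4K\ell T}$. For $w\in\Bcal_\rho$, $\|\phi\|\leq4\ell T$ and $0\leq t-s\leq h_0$,
\begin{equation}\label{eq:comm}
 \|S(t,s)(I+\phi)w-(I+\phi)S(t,s)w\|_1\leq C(t-s)\|\phi\| .
\end{equation}
\end{lemma}

\begin{proof}
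Applied to $w_0\in\Bcal_\rho$, a chain generates a perturbed trajectory with $p_k=\phi_k(S(t_k,t_{k-1})w_{k-1})$. Let $R_k$ be the size of its first $k$ steps. If $R_{k-1}\leq\delta_0$, then (S1) bounds the $\BV$-norm of the argument of $\phi_k$ by $KR_{k-1}$, whence
\[
 1+KR_k\leq(1+K\|\phi_k\|)(1+KR_{k-1}).
\]
By induction, $KR_k\leq\Gamma(\|w_0\|_\BV)\leq\delta_0$. With (S1) this proves the first two claims.

For two initial states put $e_k=\|w_0-\hat w_0\|_1+\sum_{i\leq k}\|p_i-\hat p_i\|_1$. By (S2), $e_k\leq(1+K\|\phi_k\|)e_{k-1}$ and $\|w_m-\hat w_m\|_1\leq Ke_m$. This is the Lipschitz bound.

Finally, with $S=S(t,s)$ and $p=\phi(w)$, the difference in \eqref{eq:comm} equals
\[
 [S(w+p)-Sw-p]+[\phi(w)-\phi(Sw)],
\]
and (S3) bounds both terms.
\end{proof}

The next lemma compares two chains after a change of variables $I+\psi_k$. It takes the place of the integration by parts along characteristics in \cite{Hante}, which relies on both solutions having the same characteristics.

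\begin{lemma}\label{lem:compare}
Let $0=t_0\leq\dots\leq t_m\leq T$, $h_k=t_k-t_{k-1}\leq h_0$ and $S_k=S(t_k,t_{k-1})$. Let
\[
 y_k=(I+\phi_k)S_ky_{k-1},\qquad\tilde y_k=(I+\tilde\phi_k)S_k\tilde y_{k-1},\qquad y_0=\tilde y_0=\bar y,
\]
where both chains have weight at most $\ell T$. Let $\psi_0=0$ and $\|\psi_k\|\leq2\ell T$, and put $r_k=\psi_k-\psi_{k-1}+\phi_k-\tilde\phi_k$. Then
\begin{multline*}
 \|\tilde y_m-y_m-\psi_m(y_m)\|_1\\
 \leq C\sum_{k=1}^m\Big((h_k+\|\tilde\phi_k\|)\|\psi_{k-1}\|+\|\phi_k\|\,\|\psi_k\|+\sup_{w\in\Bcal_\rho}\|r_k(w)\|_1\Big).
\end{multline*}
\end{lemma}

\begin{proof}
Put $z_k=(I+\psi_k)y_k$ and $T_k=(I+\tilde\phi_k)S_k$. The states $z_k$ and $T_kz_{k-1}$ are images of $\bar y$ under chains of weight at most $4\ell T$, so they lie in $\Bcal_\rho$. Since $z_0=\bar y$,
\begin{equation}\label{eq:telescope}
 z_m-\tilde y_m=\sum_{k=1}^m\big(T_m\cdots T_{k+1}z_k-T_m\cdots T_{k+1}T_kz_{k-1}\big).
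\end{equation}
By Lemma~\ref{lem:chain}, the norm of this sum is at most $C\sum_k\|z_k-T_kz_{k-1}\|_1$.

Fix $k$ and let $w=S_ky_{k-1}\in\Bcal_\rho$. By \eqref{eq:comm},
\[
 \|T_kz_{k-1}-(I+\tilde\phi_k)(I+\psi_{k-1})w\|_1\leq Ch_k\|\psi_{k-1}\| .
\]
On the other hand $z_k=(I+\psi_k)(I+\phi_k)w$, and so
\begin{align*}
 z_k-(I+\tilde\phi_k)(I+\psi_{k-1})w={}&r_k(w)+\big[\psi_k(w+\phi_k(w))-\psi_k(w)\big]\\
 &-\big[\tilde\phi_k(w+\psi_{k-1}(w))-\tilde\phi_k(w)\big].
\end{align*}
The two brackets have norm at most $C\|\psi_k\|\,\|\phi_k\|$ and $C\|\tilde\phi_k\|\,\|\psi_{k-1}\|$.
\end{proof}

A first consequence is well-posedness for all relaxed controls. For autonomous sources, results of this kind can be found in \cite{LTW,CG07,CG10}.

\begin{lemma}\label{lem:wp}
The states \eqref{eq:split} converge in $L^1$ to some $y(t)\in\Bcal_\rho$ as the mesh tends to zero. The function $y=y(u,\beta)$ is Lipschitz from $[0,T]$ to $L^1$. It is the only function $[0,T]\to\Bcal_\rho$ with $y(0)=\bar y$ that satisfies an estimate
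\begin{equation}\label{eq:tangent}
 \|y(t)-(I+\phi_{s,t})S(t,s)y(s)\|_1\leq C(t-s)^2,\qquad0\leq t-s\leq h_0 .
\end{equation}
In case \textup{(A)} it is the solution of \eqref{eq:relaxed} along characteristics. In case \textup{(B)} it is a weak entropy solution that satisfies \eqref{eq:bc} for almost every $t$. In case \textup{(C)} it is the unique entropy solution that is bounded in $X$.
\end{lemma}

\begin{proof}
Let $\pi,\tilde\pi$ be partitions of $[0,t]$ of mesh at most $h\leq h_0$ which coincide up to a common node $s\geq0$. By (S3) we can write both chains on the common refinement, inserting zero maps at the additional nodes. Put $\psi_k=\sum_{i\leq k}(\tilde\phi_i-\phi_i)$. Then $r_k=0$ and $\|\psi_k\|\leq\ell\min\{h,T\}$. Moreover $\psi_k=0$ for $t_k\leq s$ and for $k=m$. Lemma~\ref{lem:compare} gives
\[
 \|y^\pi-y^{\tilde\pi}\|_1\leq Ch(t-s).
\]
With $s=0$ this proves convergence. Taking $[s,t]$ as the last interval of $\tilde\pi$ and refining all other intervals, we obtain \eqref{eq:tangent}. Lipschitz continuity follows from \eqref{eq:tangent} and (S3). If a function with values in $\Bcal_\rho$ starts at $\bar y$ and satisfies \eqref{eq:tangent}, then telescoping as in \eqref{eq:telescope} shows that its value at $t$ differs from $y^\pi$ by $O(\sum_kh_k^2)$. This proves uniqueness.

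In case (A), summing \eqref{eq:tangent} over a partition and refining it gives
\[
 y(t)=S(t,0)\bar y+\int_0^tS^0(t-s)g(s,y(s))\,ds,
\]
which is the integral equation along the characteristics and their reflections.

In cases (B) and (C), let $\eta$ be a convex $C^2$ entropy with flux $q$. This includes $\eta=\pm y_i$. Take a partition of $[0,T]$ of mesh $h$ and put $w(t)=S(t,t_{k-1})y(t_{k-1})$ on $[t_{k-1},t_k)$. For a test function $\varphi\geq0$ on $(0,T)\times\Omega$, the entropy inequality for $S$ yields
\[
 \iint\big(\eta(w)\varphi_t+q(w)\cdot\nabla\varphi\big)+\sum_k\int_\Omega\big(\eta(y(t_k))-\eta(w(t_k-))\big)\varphi(t_k)\geq0 .
\]
We have $\|w(t)-y(t)\|_1=O(h)$. By \eqref{eq:tangent} and Taylor's formula, the difference in the $k$-th summand equals $\int_{t_{k-1}}^{t_k}D\eta(y)g(t,y)\,dt+O(h_k^2)$ in $L^1$. Letting $h\to0$ gives the entropy inequality for \eqref{eq:relaxed}. In case (C), uniqueness follows from \eqref{eq:Kruzhkov} and Gronwall's inequality.

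It remains to verify \eqref{eq:bc}. Fix $s$ and apply Lemma~\ref{lem:CG}(ii) to $Y=\Ecal y(s)$. The blow-up at the origin of the Cauchy solution appearing there is the Riemann solution with states $Y^*$ and $Y(0+)$. It equals $Y^*$ on a triangle $0<\xi<c\tau$, $0<\tau<1$. By \eqref{eq:tangent}, the functions $(\tau,\xi)\mapsto(\Ecal y(s+h\tau))(h\xi)$ therefore converge to $Y^*$ in $L^1$ on this triangle as $h\to0$. Since $y\in BV((0,T)\times\Omega)$, for almost every $s$ they also converge to the trace $(y(s,0),y(s,L))$. As $b(Y^*)=d(s+)$, the claim follows.
\end{proof}

We can now prove the main estimate for switching sources.

\begin{theorem}\label{thm:main}
Assume Hypothesis~\ref{hyp}. There is a constant $C$ with the following property. Let $u\colon[0,T]\to\Ucal$ be right-continuous and of bounded variation, let $\beta,\tilde\beta$ be any relaxed controls, and put $y=y(u,\beta)$ and $\tilde y=y(u,\tilde\beta)$. Then, with $W$ from \eqref{eq:W} and for all $t\in[0,T]$,
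\begin{equation}\label{eq:expansion}
 \Big\|\tilde y(t)-y(t)-\sum_{j=1}^MW_j(t)f(y(t),u(t),v^j)\Big\|_1\leq C\int_{(0,t]}|W|\,d\mu .
\end{equation}
In particular,
\begin{equation}\label{eq:upper}
 \max_{t\in[0,T]}\|\tilde y(t)-y(t)\|_1\leq C(1+\Var u)\,\eps(\beta,\tilde\beta).
\end{equation}
Suppose in addition that, for some $\kappa>0$,
\begin{equation}\label{eq:indep}
 \Big\|\sum_jc_jf(y(t),u(t),v^j)\Big\|_1\geq\kappa|c|\qquad\text{whenever }t\in[0,T],\ \sum_jc_j=0 .
\end{equation}
Then, for every $\tilde\beta$,
\begin{equation}\label{eq:lower}
 \max_{t\in[0,T]}\|\tilde y(t)-y(t)\|_1\geq\kappa\,e^{-C(T+\Var u)/\kappa}\,\eps(\beta,\tilde\beta).
\end{equation}
\end{theorem}

\begin{proof}
Write $f_j(s)=f(\cdot,u(s),v^j)$. Take a partition of $[0,t]$ of mesh $h\leq h_0$, and let $\phi_k$ and $\tilde\phi_k$ be the maps in \eqref{eq:split} for $\beta$ and $\tilde\beta$. Their norms are at most $\ell h_k$. We apply Lemma~\ref{lem:compare} with
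\[
 \psi_k=\sum_jW_j(t_k)f_j(t_k),\qquad\|\psi_k\|\leq\ell|W(t_k)|\leq2\ell T .
\]
Since $\tilde\phi_k-\phi_k=\sum_j\int_{t_{k-1}}^{t_k}W_j'(s)f_j(s)\,ds$, we have
\[
 r_k=\sum_jW_j(t_{k-1})\big(f_j(t_k)-f_j(t_{k-1})\big)+\sum_j\int_{t_{k-1}}^{t_k}W_j'(s)\big(f_j(t_k)-f_j(s)\big)\,ds .
\]
As $|W'|\leq2$, Hypothesis~\ref{hyp} gives
\[
 \sup_{w\in\Bcal_\rho}\|r_k(w)\|_1\leq\ell'(1+\rho)\big(|W(t_{k-1})|+2h\big)\Var(u;[t_{k-1},t_k]).
\]
Consequently,
\[
 \|\tilde y_m-y_m-\psi_m(y_m)\|_1\leq C\sum_k\big(|W(t_{k-1})|+2h\big)\,\mu((t_{k-1},t_k]).
\]
Let $h\to0$. The map $\psi_m$ does not depend on the partition, $W$ is continuous, and Lemma~\ref{lem:wp} gives $y_m\to y(t)$ and $\tilde y_m\to\tilde y(t)$. This proves \eqref{eq:expansion}. Estimate \eqref{eq:upper} follows because $|W|\leq M\eps(\beta,\tilde\beta)$ and $y(t)\in\Bcal_\rho$.

Let $D$ be the left hand side of \eqref{eq:lower}. Since $\sum_jW_j=0$, \eqref{eq:expansion} and \eqref{eq:indep} give $\kappa|W(s)|\leq D+C\int_{(0,s]}|W|\,d\mu$. Letting $s\uparrow t$, we obtain
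\[
 \kappa|W(t)|\leq D+C\int_{(0,t)}|W|\,d\mu .
\]
Gronwall's inequality for measures now yields $\kappa|W(t)|\leq De^{C\mu((0,T])/\kappa}$.
\end{proof}

Together with Lemma~\ref{lem:SUR}, the theorem justifies the relaxation method without any assumption on the structure of the optimal relaxed control.

\begin{proposition}\label{prop:gap}
Assume Hypothesis~\ref{hyp}, fix $u$ as in Theorem~\ref{thm:main}, and let $J$ be $L^1$-Lipschitz on bounded subsets of $X$.
\begin{enumerate}
\item[(i)] The function $\beta\mapsto J(y(u,\beta)(T))$ attains its minimum $J^*$ over all relaxed controls. If $\alpha$ is obtained from a minimizer by sum-up rounding with mesh $\Delta t$, then
\[
 0\leq J(y(u,\alpha)(T))-J^*\leq C(1+\Var u)\Delta t .
\]
\item[(ii)] If $y=y(u,\beta)$ satisfies \eqref{eq:indep}, then there is $c>0$ such that every binary control $\alpha$ with at most $k$ switches obeys
\[
 \max_t\|y(u,\alpha)(t)-y(t)\|_1\geq\frac{c}{k+1}\int_0^T\big(1-\max_j\beta_j(t)\big)\,dt .
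\]
\end{enumerate}
\end{proposition}

\begin{proof}
The primitives of relaxed controls form a compact subset of $C([0,T];\RR^M)$, and by \eqref{eq:upper} the cost is a Lipschitz function of the primitive. With Lemma~\ref{lem:SUR} this gives (i). If $\alpha$ is in mode $j$ on an interval, then the integral of $1-\beta_j$ over this interval is at most $2\eps(\beta,\alpha)$. Summing over at most $k+1$ intervals and using \eqref{eq:lower} gives (ii).
\end{proof}

The assumption on $J$ holds for $J(w)=\int_\Omega J_0(w(x))\,dx$ with locally Lipschitz $J_0$, and for quadratic tracking of a bounded target.

\begin{remark}\label{rem:contains}
Case (A) of \eqref{eq:upper} contains the main theorem of \cite{Hante}. Piecewise $W^{1,1}$ data and piecewise smooth $u$ have bounded variation. If the function $f$ is only locally Lipschitz in $(y,u)$, we take for $\Ucal$ the range of $u$ and cut $f$ off outside a ball of radius $1+K(\|\bar y\|_\BV+\|d\|_\BV)$. For small $T$, independent of $\beta$ and $\tilde\beta$, the bound $\rho$ is smaller than this radius, so the cut-off is not seen. For globally Lipschitz $f$ there is no restriction on $T$, for any $n$.

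Similarly, in case (C) the $\BV$-bound does not depend on the flux, because (S1) holds with $K=1$. The bounds on $F_i'$ are therefore needed only locally in the state.
\end{remark}

\begin{remark}
The $L^1$-norm in \eqref{eq:upper} cannot be replaced by an $L^p$-norm with $p>1$. Consider $y_t+(y^2/2)_x=\beta_1-\beta_2$ on $\TT$ with $\beta=(\frac12,\frac12)$. Let $\tilde\beta=(1,0)$ on $[0,2\eps]$ and $\tilde\beta=\beta$ afterwards, so that $\eps(\beta,\tilde\beta)=\eps$. With $a(t)=\min\{t,2\eps\}$ we have $\tilde y(t,x)=a(t)+y(t,x-\int_0^ta)$. A shock of $y(T)$ is thus displaced by a distance of order $\eps$, which causes an $L^p$-error of order at least $\eps^{1/p}$.
\end{remark}

\section{Flux Switching Control of Conservation Laws}\label{sec:flux}
We now let the integer control act on the flux as well, as a variable speed limit does in a traffic model. On $\TT=\RR/L\ZZ$ we consider the relaxed system
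\begin{equation}\label{eq:fluxsys}
 \partial_ty_i+\partial_x\sum_{j=1}^M\beta_j(t)F_{ij}(y_i)=\sum_{j=1}^M\beta_j(t)f_i(x,y,u(t),v^j),\qquad i=1,\ldots,n,
\end{equation}
with $y(0)=\bar y$. In this section $f_i$ denotes the $i$-th component of $f$.

\begin{hypothesis}\label{hyp:flux}
The fluxes $F_{ij}$ belong to $C^2(\RR)$, and $\bar y$ has bounded variation. The functions $f(\cdot,\cdot,u,v^j)$ are Lipschitz on $\TT\times\RR^n$, uniformly in $u\in\Ucal$, and the induced maps on $X$ satisfy the two bounds in Hypothesis~\ref{hyp}.
\end{hypothesis}

For fixed $\beta$ the principal part is of class (C), see Remark~\ref{rem:contains}. So there is a unique entropy solution $y(u,\beta)$, and its $\BV$-norm is bounded independently of the controls. However, $S$ now depends on $\beta$. The analogue of the change of variables $I+\psi_k$ would require solving conservation laws backward in time, which shocks prevent.

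We therefore add a viscosity $\nu$, differentiate along a segment of controls, and correct the derivative instead. This leaves the space derivative of a multiple of the entropy dissipation $\nu z_x^2$, a term which is not bounded in $L^1$ as $\nu\to0$. The following lemma shows that its effect on the solution is nevertheless bounded. Maximum principles in two space variables are a known tool for gradient estimates, see \cite{AC}. Here we use arbitrarily many variables, in order to couple the $L^1$-norm of one function to the quadratic variation of another.

\begin{lemma}\label{lem:key}
Let $\nu>0$, and let $a,c,g,r,w,z$ be smooth real functions on $[0,T]\times\TT$ such that $|c|\leq\gamma$, $w(0,\cdot)=0$ and
\[
 z_t+az_x-\nu z_{xx}=g,\qquad w_t+(aw)_x-\nu w_{xx}=(\nu cz_x^2)_x+r .
\]
Then $\|w(t)\|_1\leq B(t)$ for all $t\in[0,T]$, where
\[
 B(t)=\frac\gamma2\osc(z(0))\TV(z(0))+\int_0^t\Big(\|r(s)\|_1+2\gamma\|g(s)\|_{L^\infty}\TV(z(s))\Big)ds .
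\]
\end{lemma}

\begin{proof}
We regard all functions as $L$-periodic on $\RR$. For $m\geq1$ let
\[
 \Delta_m=\{x\in\RR^m:x_1\leq\dots\leq x_m\leq x_{m+1}\},\qquad\text{where }x_{m+1}:=x_1+L .
\]
For signs $\sigma_1,\ldots,\sigma_m\in\{-1,1\}$ define on $[0,T]\times\Delta_m$
\[
 Z(t,x)=\sum_{k=1}^m\bigg(\sigma_k\int_{x_k}^{x_{k+1}}w(t,\xi)\,d\xi+\frac\gamma2\big(z(t,x_{k+1})-z(t,x_k)\big)^2\bigg).
\]
We claim that $Z\leq B$ for all $m$ and all signs. Dropping the squares and taking the supremum over all partitions and signs then proves the lemma.

We argue by induction on $m$. For $m=1$ we have $Z=\pm\int_\TT w=\pm\int_0^t\int_\TT r\leq B(t)$. Let $m\geq2$, and put
\[
 \Pcal=\partial_t+\sum_{k=1}^m\big(a(t,x_k)\partial_{x_k}-\nu\partial_{x_k}^2\big).
\]
Each summand of $Z$ depends on two different independent variables. Write $[\varphi]_k=\varphi(t,x_{k+1})-\varphi(t,x_k)$. The two equations give
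\begin{align*}
 \Pcal\int_{x_k}^{x_{k+1}}w&=\int_{x_k}^{x_{k+1}}w_t+[aw-\nu w_x]_k=\nu[cz_x^2]_k+\int_{x_k}^{x_{k+1}}r,\\
 \Pcal\,\tfrac12[z]_k^2&=[z]_k[g]_k-\nu\big(z_x(t,x_k)^2+z_x(t,x_{k+1})^2\big).
\end{align*}
Multiply these identities by $\sigma_k$ and $\gamma$, respectively, and add them. Since $|c|\leq\gamma$, the terms containing $\nu$ have a nonpositive sum. Summation over $k$ yields
\[
 \Pcal Z\leq\|r(t)\|_1+2\gamma\|g(t)\|_{L^\infty}\TV(z(t))=B'(t).
\]

At $t=0$ we have $Z=\frac\gamma2\sum_k[z]_k^2\leq B(0)$. On $\partial\Delta_m$ we have $x_k=x_{k+1}$ for some $k\leq m$. The $k$-th summand then vanishes, and $Z$ is an expression of the same form with $m-1$ points. Hence $Z\leq B$ there by the induction hypothesis.

Finally, $Z$ is invariant under the translation $x\mapsto x+(L,\ldots,L)$, and $\Delta_m$ is compact modulo this translation. So for $\eta>0$ the function $Z-B-\eta t$ attains its maximum. If the maximum were positive, it would be attained at some $t>0$ and an interior point of $\Delta_m$. There we would have $\Pcal(Z-B-\eta t)\geq0$, which contradicts $\Pcal Z\leq B'$. Letting $\eta\to0$ proves the claim.
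\end{proof}

\begin{theorem}\label{thm:flux}
Assume Hypothesis~\ref{hyp:flux}, and let $T>0$ be arbitrary. There is a constant $C$ such that, for all right-continuous $u$ of bounded variation and all relaxed controls $\beta,\tilde\beta$, the entropy solutions $y=y(u,\beta)$ and $\tilde y=y(u,\tilde\beta)$ of \eqref{eq:fluxsys} satisfy
\begin{equation}\label{eq:fluxest}
 \max_{t\in[0,T]}\|\tilde y(t)-y(t)\|_1\leq C(1+\Var u)\,\eps(\beta,\tilde\beta).
\end{equation}
If $n=1$ and $f=0$, let $Q(t,\cdot)=\sum_jW_j(t)F_{1j}$, and let $I$ be the smallest closed interval containing the essential range of $\bar y$. Then
\begin{equation}\label{eq:explicit}
 \|\tilde y(t)-y(t)\|_1\leq\Big(\max_I|Q'(t,\cdot)|+\frac{|I|}2\max_{[0,t]\times I}|Q''|\Big)\TV(\bar y),
\end{equation}
where primes denote derivatives with respect to the state.
\end{theorem}

\begin{proof}
Write $\eps=\eps(\beta,\tilde\beta)$. Let $\hat y$ be the solution with the control $\beta$ in the flux and the control $\tilde\beta$ in the source. Theorem~\ref{thm:main} in case (C) gives $\|\hat y(t)-y(t)\|_1\leq C(1+\Var u)\eps$. By the last sentence of Lemma~\ref{lem:S}, the constant does not depend on $\beta$. It remains to compare $\hat y$ and $\tilde y$, which have the same source $g(t,x,y)=\sum_j\tilde\beta_j(t)f(x,y,u(t),v^j)$.

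Suppose first that $g$, $\bar y$, the $F_{ij}$ and the two controls in the flux are smooth. For $\theta\in[0,1]$ put
\[
 H_i^\theta(t,\cdot)=\sum_j\big((1-\theta)\beta_j(t)+\theta\tilde\beta_j(t)\big)F_{ij},\qquad Q_i(t,\cdot)=\sum_jW_j(t)F_{ij},
\]
so that $\partial_\theta H_i^\theta=\partial_tQ_i$. For $\nu>0$ let $z=z^\theta$ be the smooth solution of
\begin{equation}\label{eq:visc}
 \partial_tz_i+\partial_x\big[H_i^\theta(t,z_i)\big]-\nu\partial_x^2z_i=g_i(t,x,z),\qquad z(0)=\bar y .
\end{equation}
The maximum principle, the $L^1$-estimate for $\partial_xz_i$ and Gronwall's inequality give $\|z(t)\|_\BV\leq C$. Here $C$ depends only on $L$, $T$, $\|\bar y\|_\BV$, $\sup|g(\cdot,\cdot,0)|$ and the Lipschitz constant of $g$ in $(x,y)$. On the range of $z$ we therefore have $|Q_i'|+|Q_i''|\leq C\eps$.

Put $a_i=(H_i^\theta)'(t,z_i)$. The derivative $\zeta=\partial_\theta z$ vanishes at $t=0$ and solves
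\[
 \partial_t\zeta_i+\partial_x(a_i\zeta_i)-\nu\partial_x^2\zeta_i=-\partial_x\big[(\partial_tQ_i)(t,z_i)\big]+D_yg_i\,\zeta .
\]
By the chain rule and \eqref{eq:visc},
\[
 (\partial_t+a_i\partial_x-\nu\partial_x^2)\big[Q_i(t,z_i)\big]=(\partial_tQ_i)(t,z_i)+Q_i'g_i-\nu Q_i''(\partial_xz_i)^2 .
\]
We differentiate this identity in $x$ and add it to the preceding one. The terms with $\partial_tQ_i$, which are not small, cancel. Thus
\begin{equation}\label{eq:corrected}
 w_i=\zeta_i+Q_i'(t,z_i)\,\partial_xz_i
\end{equation}
vanishes at $t=0$ and satisfies
\[
 \partial_tw_i+\partial_x(a_iw_i)-\nu\partial_x^2w_i=-\partial_x\big(\nu Q_i''(\partial_xz_i)^2\big)+r_i,\qquad r_i=D_yg_i\,\zeta+\partial_x(Q_i'g_i).
\]
The $\BV$-bound gives $\|\zeta\|_1\leq\|w\|_1+C\eps$ and $\|r_i\|_1\leq C\|w\|_1+C\eps$. We apply Lemma~\ref{lem:key} to each component, with $c=-Q_i''(t,z_i)$ and $\gamma=C\eps$, and obtain
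\[
 \|w(t)\|_1\leq C\eps+C\int_0^t\|w(s)\|_1\,ds .
\]
Hence $\|w(t)\|_1\leq C\eps$ and $\|\zeta(t)\|_1\leq C\eps$. Integration over $\theta$ yields
\begin{equation}\label{eq:viscest}
 \|z^1(t)-z^0(t)\|_1\leq C\eps,
\end{equation}
with $C$ independent of $\nu$.

In the general case we mollify $g$, $\bar y$, the fluxes and the controls, and let the mollification parameter and $\nu$ tend to zero. The quantities on which $C$ depends stay bounded, the fluxes converge locally in $C^2$, and $W$ converges uniformly. The functions $z^0$ and $z^1$ are bounded in $X$, and their time derivatives are bounded in $W^{-1,1}$. They are therefore relatively compact in $C([0,T];L^1)$. Their limits satisfy the entropy inequalities, so by uniqueness they equal $\hat y$ and $\tilde y$. Thus \eqref{eq:viscest} implies \eqref{eq:fluxest}.

If $n=1$ and $f=0$, then $\hat y=y$ and $g=r=0$. Moreover $z$ takes values in $I$, and $\TV(z(t))\leq\TV(\bar y)$. Lemma~\ref{lem:key} on $[0,t]$ gives
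\[
 \|w(t)\|_1\leq\frac{|I|}2\max_{[0,t]\times I}|Q''|\,\TV(\bar y).
\]
With \eqref{eq:corrected}, integration over $\theta$ and the same passage to the limit, this proves \eqref{eq:explicit}.
\end{proof}

Proposition~\ref{prop:gap}(i) now holds for \eqref{eq:fluxsys}, with the same proof. The order in \eqref{eq:fluxest} is optimal. Indeed, for $n=1$, $f=0$ and linear fluxes $F_{1j}(y)=c_jy$, the state $\tilde y(t)$ is the translate of $y(t)$ by $\sum_jc_jW_j(t)$. For a step function $\bar y$ and small $\eps$, equality then holds in \eqref{eq:explicit}.

\begin{remark}
The test problem of \cite[Section~4]{Hante} is derived from $y_t\pm\frac12(y^2)_x=0$ with periodic boundary conditions, where the control switches the sign and $\bar y$ is twice the characteristic function of an interval. Here $Q(t,y)=W_1(t)y^2$, $I=[0,2]$ and $\TV(\bar y)=4$. For the sum-up rounding $\alpha$ of any relaxed control $\beta$, Lemma~\ref{lem:SUR} and \eqref{eq:explicit} give
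\[
 \|y(\alpha)(t)-y(\beta)(t)\|_1\leq24\,\Delta t\qquad\text{for all }t .
\]
This bound holds for the conservation law itself and does not depend on the horizon.
\end{remark}

\begin{remark}
The proof of \eqref{eq:explicit} uses neither the size nor the sign of the controls. Hence, for data of bounded variation on $\TT$, the solution of $y_t+\sum_j\dot\omega_j(t)F_{1j}(y)_x=0$ depends Lipschitz continuously on the smooth path $\omega$, $\omega(0)=0$, with respect to the uniform norm. The estimate passes to the extension of this solution map to continuous paths. It is the one-dimensional periodic counterpart of the estimate in \cite{LPS}, with exponent $1$ in place of $1/2$.
\end{remark}

\section{Conclusions}\label{sec:conclusion}
For the classes of equations considered here, shocks do not reduce the order of the relaxation method. With data of bounded variation, sum-up rounding is first order accurate in $L^1$, uniformly over all relaxed controls. For quasilinear systems our result needs smallness and concerns switching sources only. Flux switching for such systems, and the order $\eps$ for flux switching in several space dimensions, are not settled here.

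\begin{thebibliography}{99}

\bibitem{AG} D.~Amadori and G.~Guerra, \emph{Uniqueness and continuous dependence for systems of balance laws with dissipation}, Nonlinear Anal. 49 (2002), 987--1014.

\bibitem{AC} B.~Andrews and J.~Clutterbuck, \emph{Lipschitz bounds for solutions of quasilinear parabolic equations in one space variable}, J. Differential Equations 246 (2009), 4268--4283.

\bibitem{Bressan} A.~Bressan, \emph{Hyperbolic Systems of Conservation Laws. The One-Dimensional Cauchy Problem}, Oxford University Press, 2000.

\bibitem{BLY} A.~Bressan, T.-P.~Liu and T.~Yang, \emph{$L^1$ stability estimates for $n\times n$ conservation laws}, Arch. Ration. Mech. Anal. 149 (1999), 1--22.

\bibitem{CG07} R.~M.~Colombo and G.~Guerra, \emph{Hyperbolic balance laws with a non local source}, Comm. Partial Differential Equations 32 (2007), 1917--1939.

\bibitem{CG08} R.~M.~Colombo and G.~Guerra, \emph{Hyperbolic balance laws with a dissipative non local source}, Commun. Pure Appl. Anal. 7 (2008), 1077--1090; arXiv:0712.1555.

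\bibitem{CG10} R.~M.~Colombo and G.~Guerra, \emph{On general balance laws with boundary}, J. Differential Equations 248 (2010), 1017--1043; arXiv:0810.5246.

\bibitem{CGHS} R.~M.~Colombo, G.~Guerra, M.~Herty and V.~Schleper, \emph{Optimal control in networks of pipes and canals}, SIAM J. Control Optim. 48 (2009), 2032--2050.

\bibitem{CHS} R.~M.~Colombo, M.~Herty and V.~Sachers, \emph{On $2\times2$ conservation laws at a junction}, SIAM J. Math. Anal. 40 (2008), 605--622.

\bibitem{Hante} F.~M.~Hante, \emph{Relaxation methods for hyperbolic PDE mixed-integer optimal control problems}, arXiv:1509.04052 (2015).

\bibitem{HS} F.~M.~Hante and S.~Sager, \emph{Relaxation methods for mixed-integer optimal control of partial differential equations}, Comput. Optim. Appl. 55 (2013), 197--225.

\bibitem{HKRS} H.~Hoel, K.~H.~Karlsen, N.~H.~Risebro and E.~B.~Storr{\o}sten, \emph{Numerical methods for conservation laws with rough flux}, Stoch. Partial Differ. Equ. Anal. Comput. 8 (2020), 186--261.

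\bibitem{JX} S.~Jin and Z.~Xin, \emph{The relaxation schemes for systems of conservation laws in arbitrary space dimensions}, Comm. Pure Appl. Math. 48 (1995), 235--276.

\bibitem{KMU} C.~Kirches, P.~Manns and S.~Ulbrich, \emph{Compactness and convergence rates in the combinatorial integral approximation decomposition}, Math. Program. 188 (2021), 569--598.

\bibitem{Kruzhkov} S.~N.~Kruzhkov, \emph{First order quasilinear equations in several independent variables}, Math. USSR Sb. 10 (1970), 217--243.

\bibitem{LTW} J.~O.~Langseth, A.~Tveito and R.~Winther, \emph{On the convergence of operator splitting applied to conservation laws with source terms}, SIAM J. Numer. Anal. 33 (1996), 843--863.

\bibitem{LPS} P.-L.~Lions, B.~Perthame and P.~E.~Souganidis, \emph{Scalar conservation laws with rough (stochastic) fluxes}, Stoch. Partial Differ. Equ. Anal. Comput. 1 (2013), 664--686.

\bibitem{Lucier} B.~J.~Lucier, \emph{A moving mesh numerical method for hyperbolic conservation laws}, Math. Comp. 46 (1986), 59--69.

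\bibitem{MK} P.~Manns and C.~Kirches, \emph{Improved regularity assumptions for partial outer convexification of mixed-integer PDE-constrained optimization problems}, ESAIM Control Optim. Calc. Var. 26 (2020), Article 32.

\bibitem{SBD} S.~Sager, H.~G.~Bock and M.~Diehl, \emph{The integer approximation error in mixed-integer optimal control}, Math. Program. 133 (2012), 1--23.

\bibitem{SVM} J.~A.~Sanders, F.~Verhulst and J.~Murdock, \emph{Averaging Methods in Nonlinear Dynamical Systems}, 2nd ed., Springer, 2007.

\end{thebibliography}

\end{document}
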